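# RIP-Based Oracle Performance Guarantees for Subspace-Pursuit, CoSaMP, and Iterative Hard-Thresholding: Sharp Bounds and a Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely Subspace Pursuit (SP), CoSaMP and Iterative Hard-Thresholding (IHT) approach the oracle estimator of a $K$-sparse vector in white Gaussian noise. Under the Restricted Isometry Property (RIP), Giryes and Elad bounded the squared error of all three by a constant times $K\sigma^2\log N$. We replace this bound by a signal-dependent one. For every $\delta=\delta_{3K}<(\sqrt5-1)/2$, IHT pays a logarithmic factor only for the weak entries of the signal. It converges to the oracle itself when the oracle's entries exceed $(1+\delta)/(1-\delta-\delta^2)$ times the largest residual correlation, and this constant is optimal for each $\delta$. We also prove a lower bound for each dictionary and each signal, whose constants meet those of the upper bound as $\delta\to0$.

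SP and CoSaMP obey similar bounds with an extra term of order $\delta^2K\sigma^2\log(N/K)$, and we show that this term cannot be removed. As $\delta\to0$ and $N/K\to\infty$, the worst-case mean squared error of each algorithm is $(4+o(1))K\sigma^2\log(N/K)$.

## I. Introduction

### A. General – Denoising by Greedy-Like Pursuit

We observe
$$y=Dx+e,\tag{1.1}$$
where $D\in\mathbb R^{m\times N}$ has unit-norm columns, $x$ is deterministic and $K$-sparse, and $N\ge4K$. The noise $e$ is either arbitrary or white Gaussian with variance $\sigma^2$. SP [2], CoSaMP [3] and IHT [4] estimate $x$ by keeping a list of $K$ atoms and revising it in every iteration. Our subject is the error of these algorithms, in their original form.

### B. Performance Analysis – The RIP and the Oracle

The RIP constant $\delta_n$ is the least $\delta$ such that $\big|\|Dz\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $n$-sparse $z$. Unmarked norms are Euclidean.

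Fix $T\supseteq\operatorname{supp}(x)$ with $|T|=K$. The oracle estimator is $x^o=D_T^\dagger y$, extended by zeros. In Gaussian noise its mean squared error (MSE) lies between $K\sigma^2$ and $K\sigma^2/(1-\delta_K)$.

For an algorithm with iterates $\hat x^\ell$, we define the *excess error*
$$\mathcal E(x)=\limsup_{\ell\to\infty}\big(E\|\hat x^\ell-x^o\|^2\big)^{1/2}.$$
By the triangle inequality, the limiting root MSE of the algorithm is within $\mathcal E(x)$ of the oracle's root MSE. It is also within the oracle's root MSE of $\mathcal E(x)$.

### C. Performance Analysis – Earlier Results

A near-oracle guarantee has the form
$$\|\hat x-x\|^2\le C^2\cdot2(1+a)\log N\cdot K\sigma^2.\tag{1.2}$$
Such bounds are known for the Dantzig Selector [5], for the Lasso [6] and, under coherence assumptions, for simple greedy methods [7]. Giryes and Elad [1] proved (1.2), with probability at least
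$$P_a=1-\big(\sqrt{\pi(1+a)\log N}\,N^a\big)^{-1},$$
for SP ($\delta_{3K}\le0.139$, $C=21.41$), CoSaMP ($\delta_{4K}\le0.1$, $C=34.1$) and IHT ($\delta_{3K}\le1/\sqrt{32}$, $C=9$).

The RIP conditions for stable recovery were later relaxed. Building on Foucart's analysis [8], Song, Xia and Liu [9] reached $\delta_{3K}<0.4859$ for SP. Zhao and Luo [10] reached approximately $\delta_{4K}<0.5102$ for CoSaMP, and $\delta_{3K}<(\sqrt5-1)/2$ for IHT. They used a tight thresholding inequality due to Shen and Li [11]. The noise terms in these results do not depend on the signal.

Another line of work removes the logarithm for strong signals. The split into strong and weak entries, and the comparison of iterates with the oracle, appear in T. Zhang's analysis of a forward-backward method [12]. We borrow both ideas. For IHT, the fast rates of Yuan and Li [13] require entries of order $\sigma\sqrt{K\log N}$.

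The closest works are [14] and [15]. Ndaoud [14] replaces the selection of $K$ entries by a decreasing threshold. As the RIP constant and $K/N$ tend to zero, his method attains the minimax error $2K\sigma^2\log(N/K)$. It attains the oracle error when all non-zero entries exceed $(1+\epsilon)\sigma\sqrt{2\log(N/K)}$. Y. Zhang et al. [15] prove oracle rates, and convergence to the oracle, for Hard Thresholding Pursuit (HTP) under $\delta_{3K}<0.005$. They also treat weak entries, with the cardinality tuned to the number of strong ones. Neither paper obtains oracle guarantees for the three algorithms of [1].

### D. Contribution of This Paper

Put
$$\gamma=\frac{\sqrt5-1}{2},\qquad b(\eta)=\frac{1+\eta}{1-\eta-\eta^2}\quad(0\le\eta<\gamma),\qquad b(\gamma)=\infty.$$
Our main result concerns IHT under $\delta_{3K}\le\delta<\gamma$. Fix $s>b(\delta)$, and let $k$ count the entries of $x$ in $T$ whose magnitude is below $s\sigma\sqrt{2\log(N/K)}$. Then, as $N/K\to\infty$,
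$$\mathcal E_{IHT}(x)\le C(\delta,s)\,\sigma\sqrt{k\log(N/K)}+o(1)\sqrt K\sigma.\tag{1.3}$$
Thus $K\log N$ in (1.2) improves to $K+k\log(N/K)$. When $k\log(N/K)=o(K)$, the MSE is $1+o(1)$ times that of the oracle.

For SP and CoSaMP we prove a bound of the same form with an added term of order $\delta\sigma\sqrt{K\log(N/K)}$. We then show that this term is real. SP can permanently miss an entry of that size, and CoSaMP can stay that far from the oracle however strong the signal is. To our knowledge this separation is new.

Section II collects our tools. Section III derives the guarantees, and Section IV examines their tightness. Section V treats nearly sparse vectors, and Section VI concludes. The longer proofs are in the appendices.

## II. Notation and Preliminaries

We use the following notation.

- $z_S$ agrees with $z$ on $S$ and is zero elsewhere. The $i$-th standard basis vector is $\mathbf 1_i$.
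- $\operatorname{supp}(z,n)$ indexes $n$ largest entries of $z$ in magnitude, with ties broken by any fixed rule. We write $\|z\|_{(K)}=\max_{|S|=K}\|z_S\|$.
- $B=I-D^*D$ and $h^\ell=\hat x^\ell-x^o$.
- $w=D^*(y-Dx^o)=D^*P^\perp e$, where $P^\perp$ projects onto the orthogonal complement of the range of $D_T$. Note that $w_T=0$.
- Given a level $\lambda\ge0$, we set $r_j=(|w_j|-\lambda)_+$, $R=\|r\|_{(K)}$ and $\omega=\|w\|_{(K)}$. Thus $\omega\le\sqrt K\lambda+R$.
- The weak set of $z$ is $W_s(z)=\{i\in T:|z_i|<s\lambda\}$, with $W_\infty(z)=T$. Its size is $k_s(z)$, and its cost is
$$\Psi_s(z)=\sum_{i\in W_s(z)}\big(\lambda^2+\min\{z_i^2,\lambda^2\}\big),\qquad k_s\lambda^2\le\Psi_s\le2k_s\lambda^2.$$
- $\eta\in(0,\gamma]$ is a free parameter and $b=b(\eta)$. A value $s$ is *admissible* if $s>b$ or $s=\infty$. The algorithms use neither $\lambda$ nor $\eta$.
- $\kappa=\delta/\sqrt{1-\delta^2}$ and $\theta=\delta/(1-\delta)$.
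- $\lambda_a=\sigma\sqrt{2(1+a)\log N}$, $t=\sqrt{2\log(N/K)}$ and $\lambda_*=\sigma t$.
- Unless stated otherwise, $o(1)$ refers to $N/K\to\infty$ with $\delta,\eta,s,s'$ fixed. It is uniform in $D$, $x$, $K$ and $\sigma$.

Four propositions will be needed. The first is a standard restatement of the RIP.

**Proposition II.1.** If $\operatorname{supp}(z)\subseteq U$ and $|U|\le n$, then $\|(Bz)_U\|\le\delta_n\|z\|$.

The second is a variant of the least-squares estimates in [8], [9].

**Proposition II.2.** Let $S\cup T\subseteq U$ and $\delta_{|U|}\le\delta<1$. Put $z=D_S^\dagger y$ and $h=z-x^o$. Then $z=(x^o+w+Bh)_S$, and
$$\|(Bh)_S\|\le\kappa\|x^o_{T\setminus S}\|+\theta\|w_S\|,\tag{2.1}$$
$$\|(Bh)_{U\setminus S}\|\le\delta\|x^o_{T\setminus S}\|+\theta\|w_S\|,\tag{2.2}$$
$$(1-\delta)\|h\|\le\|(x^o+w)_S-x^o\|.\tag{2.3}$$

*Proof:* The normal equations read $(D^*Dh)_S=w_S$. This gives the formula for $z$, and (2.3) then follows from Proposition II.1.

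Write $h=h'+h''$, where $h''=(D_S^*D_S)^{-1}w_S$ is supported on $S$. Then $\|(Bh'')_U\|\le\theta\|w_S\|$. Moreover $(Bh')_S=h'_S$, so
$$\|h'_S\|^2+\|(Bh')_{U\setminus S}\|^2\le\delta^2\big(\|h'_S\|^2+\|x^o_{T\setminus S}\|^2\big).$$
Hence $\|h'_S\|\le\kappa\|x^o_{T\setminus S}\|$ and $\|(Bh')_{U\setminus S}\|\le\delta\|x^o_{T\setminus S}\|$. Adding the contribution of $h''$ proves (2.1) and (2.2). $\Box$

The third is our main tool. It says that, in a thresholding step, noise of height $\lambda$ is charged only to weak entries.

**Proposition II.3.** Let $z$ be supported in $T$ and $v$ in $S$, where $|S|=K$. Let $\pi:T\setminus S\to S\setminus T$ be a bijection. Suppose that a non-negative vector $q$ satisfies
$$\begin{aligned}|v_i-z_i|&\le q_i&&(i\in S\cap T),\\ |v_j|&\le\lambda+q_j&&(j\in S\setminus T),\\ |z_i|&\le\lambda+q_i+q_{\pi(i)}&&(i\in T\setminus S).\end{aligned}\tag{2.4}$$
Then
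$$\|v-z\|\le\eta^{-1}\|q_{S\cup T}\|+\sqrt{\Psi_b(z)}.\tag{2.5}$$

*Proof:* Define
$$\beta=\frac1{b-1}=\frac{1-\eta-\eta^2}{\eta(2+\eta)}\ge0,\qquad M=\begin{pmatrix}1+\beta&\beta\\1+\beta&1+\beta\end{pmatrix}.$$
Direct multiplication gives
$$M\binom{1+\eta}{1}=\frac1\eta\binom1{1+\eta},\qquad M^*\binom1{1+\eta}=\frac1\eta\binom{1+\eta}1.$$
So the entrywise positive matrix $M^*M$ has a positive eigenvector with eigenvalue $\eta^{-2}$. By Perron's theorem, $\|M\|=1/\eta$.

Take $i\in T\setminus S$ and $j=\pi(i)$. If $i\in W_b(z)$, then (2.4) gives, entrywise,
$$\binom{|v_j|}{|z_i|}\le M\binom{q_j}{q_i}+\binom{\lambda}{\min\{|z_i|,\lambda\}}.$$
If $i\notin W_b(z)$, then $b\lambda\le\lambda+q_i+q_j$, that is, $\lambda\le\beta(q_i+q_j)$. Substituting this in (2.4) gives the same inequality without its last term.

These pairs, together with the single indices in $S\cap T$, partition $S\cup T$. Stacking the inequalities and using the triangle inequality and $1\le1/\eta$ proves (2.5). $\Box$

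For any vector $p$, take $S=\operatorname{supp}(p,K)$, $v=p_S$, $q=|p-z|$, $\lambda=0$ and $\eta=\gamma$. This recovers the inequality of [10], [11]:
$$\|p_S-z\|\le\gamma^{-1}\|(p-z)_{S\cup T}\|.\tag{2.6}$$

The last proposition handles the Gaussian noise. It is proved in Appendix A.

**Proposition II.4.** Let $e$ be white Gaussian and $\delta_K\le\gamma$.

1. For $\lambda=\lambda_a$, with probability at least $P_a$,
$$R=0,\qquad\|x^o-x\|_\infty\le\lambda/\sqrt{1-\delta_K^2},\qquad\Psi_b(x^o)\le2\lambda^2k_{b+1.3}(x).$$
2. For $\lambda=\lambda_*$ and admissible $s$, we have $ER^2\le2K\sigma^2/t^3$ and
$$\sqrt{E\Psi_b(x^o)}\le\Big(1+\frac{1.3}t\Big)\sqrt{\Psi_s(x)}+t\,e^{-(s-b)^2t^2/8}\sqrt{2K}\,\sigma.$$
The last term is absent when $s=\infty$.

## III. Oracle Performance of the Algorithms

For each algorithm we prove a recurrence for arbitrary noise, solve it, and then specialize to Gaussian noise. All three start from $\hat x^0=0$ and $T^0=\emptyset$.

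### A. Oracle performance of the SP algorithm

> **Algorithm 1 (SP [2]).** For $\ell=1,2,\dots$:
> 1. $T_\Delta=\operatorname{supp}(D^*(y-D\hat x^{\ell-1}),K)$ and $\tilde T=T^{\ell-1}\cup T_\Delta$.
> 2. $x_p=D_{\tilde T}^\dagger y$ and $T^\ell=\operatorname{supp}(x_p,K)\subseteq\tilde T$.
> 3. $\hat x^\ell=D_{T^\ell}^\dagger y$.

The following constants serve both SP, with $c=\sqrt2$, and CoSaMP, with $c=1/\gamma$:
$$\begin{aligned}\rho&=\sqrt2\,\delta\sqrt{1+c^2\kappa^2},\\ \tau&=\sqrt{1+c^2\kappa^2}\,(1+\sqrt2\theta)+c(1+\sqrt3\theta),\\ L&=\sqrt2(1+\kappa)\Big(\theta+\frac{\delta\tau}{1-\rho}\Big)+\kappa+\sqrt3\theta.\end{aligned}\tag{3.1}$$
In both cases $L$ is at most an absolute constant times $\delta$ for $\delta\le1/2$.

**Theorem III.1.** Let $\delta_{3K}\le\delta<1$, $c=\sqrt2$ and $\Delta_\ell=\|x^o_{T\setminus T^\ell}\|$. For $\ell\ge1$, SP satisfies
$$\Delta_\ell\le\rho\Delta_{\ell-1}+\tau\omega,\tag{3.2}$$
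$$(1-\delta)\|h^\ell\|\le\sqrt{\Psi_b(x^o)}+\frac{\sqrt2(1+\kappa)(\delta\Delta_{\ell-1}+\theta\omega)+(\kappa+\sqrt3\theta)\omega+2R}{\eta}.\tag{3.3}$$

*Proof:* See Appendix B. $\Box$

**Corollary III.2.** Suppose that $\delta_{3K}\le\delta$ and $\rho<1$, that is, $\delta<\frac12\sqrt{\sqrt{17}-3}=0.5298\ldots$. Then for $\ell\ge1$,
$$\|h^\ell\|\le\frac1{1-\delta}\Big[\sqrt{\Psi_b(x^o)}+\frac{L\omega+2R+2\rho^\ell\|x^o\|}{\eta}\Big].\tag{3.4}$$
In particular, SP returns $x^o$ after finitely many iterations if, for some $\eta<\gamma$,
$$\min_{i\in T}|x_i^o|>\max\Big\{b,\frac{L\sqrt K}{\eta(1-\delta)}\Big\}\|w\|_\infty.$$

*Proof:* Iterating (3.2) gives $\Delta_{\ell-1}\le\rho^{\ell-1}\|x^o\|+\tau\omega/(1-\rho)$. Insert this in (3.3), and use $\kappa\le1$ and $\sqrt2\delta\le\rho$.

For the last claim take $\lambda=\|w\|_\infty$, so that $R=\Psi_b(x^o)=0$ and $\omega\le\sqrt K\lambda$. For large $\ell$ we get $\|h^\ell\|<\min_{i\in T}|x_i^o|$, which forces $T^\ell=T$. $\Box$

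**Theorem III.3.** Let $e$ be white Gaussian, and assume the RIP condition of Corollary III.2.

1. Let $\lambda=\lambda_a$ and $k=k_{b+1.3}(x)$. With probability at least $P_a$, for all $\ell\ge1$,
$$\|\hat x^\ell-x^o\|\le\frac1{1-\delta}\Big[\Big(\sqrt{2k}+\frac L\eta\sqrt K\Big)\lambda_a+\frac2\eta\rho^\ell\|x^o\|\Big].\tag{3.5}$$
2. Let $\lambda=\lambda_*$. For every admissible $s$,
$$\mathcal E(x)\le\frac{1+o(1)}{1-\delta}\Big[\sqrt{\Psi_s(x)}+\frac L\eta\sqrt K\lambda_*\Big]+o(1)\sqrt K\sigma.\tag{3.6}$$

*Proof:* Substitute $\omega\le\sqrt K\lambda+R$ in (3.4). The first part of Proposition II.4 gives (3.5). Minkowski's inequality and the second part give (3.6). $\Box$

### B. Oracle performance of the CoSaMP algorithm

> **Algorithm 2 (CoSaMP [3]).** Proceed as in Algorithm 1, but select $2K$ indices in Step 1 and set $\hat x^\ell=(x_p)_{T^\ell}$ in Step 3.

**Theorem III.4.** Let $\delta_{4K}\le\delta<1$, $c=1/\gamma$ and $\Delta_\ell=\|h^\ell\|$. Then CoSaMP satisfies (3.2) and (3.3).

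*Proof:* See Appendix B. $\Box$

**Corollary III.5.** If $\delta_{4K}\le\delta$ and $\rho<1$, that is, $\delta<0.5101\ldots$, then CoSaMP satisfies (3.4) with $c=1/\gamma$.

*Proof:* We again have $\Delta_0=\|x^o\|$, so the derivation of (3.4) applies unchanged. $\Box$

**Theorem III.6.** For white Gaussian noise, under the condition of Corollary III.5, CoSaMP satisfies both parts of Theorem III.3 with $c=1/\gamma$.

*Proof:* The proof of that theorem uses only (3.4) and Proposition II.4. $\Box$

### C. Oracle performance of the IHT algorithm

> **Algorithm 3 (IHT [4]).** For $\ell=1,2,\dots$, set
> $$x_p=\hat x^{\ell-1}+D^*(y-D\hat x^{\ell-1}),\qquad T^\ell=\operatorname{supp}(x_p,K),\qquad\hat x^\ell=(x_p)_{T^\ell}.$$

SP and CoSaMP fit additional false atoms even when their current support is correct. IHT uses only as many false atoms as it misses true ones. This is why $\omega$ is absent from the next theorem.

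**Theorem III.7.** Let $\delta_{3K}\le\delta$. One IHT iteration, from any $K$-sparse $\hat x^{\ell-1}$, satisfies
$$\|h^\ell\|\le\frac\delta\eta\|h^{\ell-1}\|+\sqrt{\Psi_b(x^o)}+\frac R\eta.\tag{3.7}$$

*Proof:* We have $x_p=x^o+w+u$ with $u=Bh^{\ell-1}$. Apply Proposition II.3 with $z=x^o$, $v=\hat x^\ell$, $S=T^\ell$, $q=|u|+r$ and any bijection $\pi$. The first two conditions in (2.4) follow from $w_T=0$ and $|w_j|\le\lambda+r_j$. For $i\in T\setminus S$,
$$|x_i^o|\le|(x_p)_i|+|u_i|\le|(x_p)_{\pi(i)}|+q_i\le\lambda+q_{\pi(i)}+q_i.$$
Finally, $\|q_{S\cup T}\|\le\delta\|h^{\ell-1}\|+R$ by Proposition II.1 and $r_T=0$. $\Box$

**Corollary III.8.** If $\delta_{3K}\le\delta<\eta\le\gamma$, then
$$\|h^\ell\|\le\Big(\frac\delta\eta\Big)^\ell\|x^o\|+\frac{\sqrt{\Psi_b(x^o)}+R/\eta}{1-\delta/\eta}.\tag{3.8}$$
In particular, if $\delta_{3K}\le\delta<\gamma$ and
$$\min_{i\in T}|x_i^o|>\frac{1+\delta}{1-\delta-\delta^2}\,\|D^*(y-Dx^o)\|_\infty,\tag{3.9}$$
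then IHT converges geometrically to the oracle estimator.

*Proof:* Iterating (3.7) gives (3.8). Under (3.9), take $\lambda=\|w\|_\infty$ and $\eta$ slightly larger than $\delta$. Then $R=\Psi_b(x^o)=0$. $\Box$

**Theorem III.9.** Let $e$ be white Gaussian and $\delta_{3K}\le\delta<\eta\le\gamma$.

1. Let $\lambda=\lambda_a$ and $k=k_{b+1.3}(x)$. With probability at least $P_a$, for all $\ell$,
$$\|\hat x^\ell-x^o\|\le\frac{\sqrt{2k}\,\lambda_a}{1-\delta/\eta}+\Big(\frac\delta\eta\Big)^\ell\|x^o\|.\tag{3.10}$$
2. Let $\lambda=\lambda_*$. For every admissible $s$,
$$\mathcal E_{IHT}(x)\le\frac{1+o(1)}{1-\delta/\eta}\sqrt{\Psi_s(x)}+o(1)\sqrt K\sigma.\tag{3.11}$$

*Proof:* Combine (3.8) with Proposition II.4, using Minkowski's inequality for the second part. $\Box$

Given $s>b(\delta)$, we can choose $\eta>\delta$ with $b(\eta)<s$. Then (3.11) yields (1.3).

The proof also covers HTP, which replaces the IHT update by $D_{T^\ell}^\dagger y$. The vector $v=(x^o+w)_{T^\ell}$ satisfies (2.4) with the same $q$. By (2.3), inequality (3.7) then holds with its right side divided by $1-\delta$. This gives oracle guarantees for HTP whenever $\delta_{3K}<\gamma/(1+\gamma)=0.381\ldots$, compared with $0.005$ in [15].

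To compare with [1], take $\eta=\gamma$, so that $k=K$. On the event used above, $\|x^o-x\|\le\sqrt K\lambda_a/\sqrt{1-\delta^2}$. After logarithmically many iterations, (1.2) therefore holds with any $C$ larger than
$$\frac1{\sqrt{1-\delta^2}}+\frac{\sqrt2+L/\gamma}{1-\delta}\quad\text{(SP, CoSaMP)},\qquad\frac1{\sqrt{1-\delta^2}}+\frac{\sqrt2}{1-\delta/\gamma}\quad\text{(IHT)}.$$

**Table I.** Constants in (1.2) and RIP conditions.

| Algorithm | Condition in [1] | $C$ in [1] | $C$ here, same condition | Range covered here |
|---|---|---|---|---|
| SP | $\delta_{3K}\le0.139$ | 21.41 | 5.6 | $\delta_{3K}<0.5298\ldots$ |
| CoSaMP | $\delta_{4K}\le0.1$ | 34.1 | 4.5 | $\delta_{4K}<0.5101\ldots$ |
| IHT | $\delta_{3K}\le1/\sqrt{32}$ | 9 | 3 | $\delta_{3K}<0.6180\ldots$ |

Two points follow from the table.

1. Even with no assumption on the entries of $x$, our theorems imply the guarantees of [1], with the same probability and smaller constants.
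2. The ranges for CoSaMP and IHT are those of [10]. The range for SP is wider than that of [9], owing to (2.2).

## IV. Tightness of the Guarantees

We first show that IHT really pays the cost $\Psi$, for every dictionary and every signal.

**Theorem IV.1.** Let $e$ be white Gaussian, $\lambda=\lambda_*$, $\delta_{3K}\le\delta<\gamma$ and $0<s<s'<\sqrt{1-\delta}$. Then
$$\mathcal E_{IHT}(x)\ge\frac{s'-o(1)}{1+3\delta/(s'-s)}\sqrt{\Psi_s(x)}.\tag{4.1}$$

*Proof:* See Appendix C. $\Box$

**Corollary IV.2.** Let $e$ be white Gaussian and $\lambda=\lambda_*$. For each $\epsilon\in(0,1)$ there are $\delta_0>0$ and $M_0$ with the following property. If $\delta_{3K}\le\delta_0$ and $N/K\ge M_0$, then every $K$-sparse $x$ satisfies
$$(1-\epsilon)\sqrt{\Psi_{1-\epsilon}(x)}\le\mathcal E_{IHT}(x)\le(1+\epsilon)\sqrt{\Psi_{1+\epsilon}(x)}+\epsilon\sqrt K\sigma.\tag{4.2}$$
Moreover, for each of the three algorithms, as $\delta\to0$ and $N/K\to\infty$,
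$$\sup_{D:\,\delta_{4K}\le\delta}\ \sup_{\|x\|_0\le K}\ \limsup_{\ell\to\infty}E\|\hat x^\ell-x\|^2=(4+o(1))K\sigma^2\log(N/K).\tag{4.3}$$

*Proof:* In (4.1) take $s=1-\epsilon$ and $s'=1-\epsilon/2$. In (3.11) fix $\eta$ with $b(\eta)<1+\epsilon$. A small $\delta_0$ and a large $M_0$ then give (4.2).

For (4.3), the oracle's MSE is $o(K\lambda_*^2)$, so it suffices to estimate $\mathcal E^2$. The upper bound follows from (3.6) and (3.11) with $\eta=\gamma$, since $\Psi_\infty\le2K\lambda_*^2$ and $L\to0$. For the lower bound take $D=I$, where all three algorithms keep the $K$ largest entries of $y$. Apply (4.2) with $x_i=(1-2\epsilon)\lambda_*$ on $T$, and let $\epsilon\to0$. $\Box$

Next, the constant in (3.9) is optimal at every $\delta$.

**Theorem IV.3.** Let $K\ge2$, $0<\delta<\gamma$ and $0<X<b(\delta)$. There are a normalized $D$ with $\delta_{3K}\le\delta$, a $K$-sparse $x$ and a noise vector such that $\min_{i\in T}|x_i^o|=X$ and $\|w\|_\infty=1$, while IHT has $T^\ell\ne T$ for all $\ell$.

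*Proof:* Choose $\mu\in(0,\delta)$ with $X<b(\mu)$, and a small $\epsilon>0$. Let $T=\{1,\dots,K\}$ and $j=K+1$. Let $G$ equal the identity except for $G_{1j}=G_{j1}=\mu$ and $G_{2j}=G_{j2}=\epsilon$. Then $\|G-I\|=\sqrt{\mu^2+\epsilon^2}\le\delta$.

Take $D=G^{1/2}$, $e=D^{-1}\mathbf 1_j$, $x_1=X$ and $x_2=\dots=x_K=H=X/\epsilon$. Then $x^o=x$ and $w=\mathbf 1_j$. Put $p=1+\mu X$. From an iterate $z$ with $z_1=0$, IHT computes
$$(x_p)_1=X-\mu z_j,\qquad(x_p)_2=H-\epsilon z_j,\qquad(x_p)_j=p+\epsilon(H-z_2).$$
The other entries of $x_p$ equal those of $x$.

Starting at zero, the first iterate satisfies
$$z_1=0,\qquad0\le z_2\le H,\qquad p\le z_j\le p+X.$$
Under these conditions, and for small $\epsilon$, we have $(x_p)_j\in[p,p+X]$ and $(x_p)_2\in(p,H]$. We also have $-p<(x_p)_1\le X-\mu p<p$, where the last inequality is equivalent to $X<b(\mu)$. So index 1 is discarded again, and the conditions persist. $\Box$

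Finally, the additional term for SP and CoSaMP is necessary, even for white Gaussian noise.

**Theorem IV.4.** Fix $0<\delta\le1/2$. Let $N\to\infty$ with $K\ge64/\delta^2$ and $\log K=o(\log N)$. There is a normalized dictionary with $\delta_{4K}\le\delta$ for which, with probability tending to one,
$$\|\hat x^\ell-x^o\|\ge\tfrac15\delta\sqrt K\lambda_*\qquad\text{for all }\ell\ge1\tag{4.4}$$
in each of the following cases.

1. The algorithm is CoSaMP, and the $K$ non-zero entries of $x$ equal any given $H\ge2K\lambda_*$.
2. The algorithm is SP, and $x$ is a suitable vector whose $K$ non-zero entries are all at least $\frac15\delta\sqrt K\lambda_*$.

*Proof:* See Appendix D. $\Box$

For large $K$ these signals have no weak entries. By (3.10), IHT then converges to the oracle on the same data, with probability tending to one. Since Theorem III.7 allows any $K$-sparse starting point, following SP or CoSaMP by IHT iterations removes their additional term at a geometric rate.

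## V. Extension to Nearly Sparse Vectors

Now let $x$ be arbitrary and $T=\operatorname{supp}(x,K)$. We keep the definitions $x^o=D_T^\dagger y$ and $w=D^*(y-Dx^o)$. Put $\bar x=D_T^\dagger Dx$ and $\chi=\|D(x-x_T)\|$. Then $\|\bar x-x_T\|\le\chi/\sqrt{1-\delta_K}$, and [3, Proposition 3.5] states that
$$\chi\le\sqrt{1+\delta_K}\Big(\|x-x_T\|+\frac{\|x-x_T\|_1}{\sqrt K}\Big).$$

**Theorem V.1.** Theorems III.3, III.6 and III.9 hold for arbitrary $x$, provided that $k_s$ and $\Psi_s$ are evaluated at $\bar x$ and $C'\chi$ is added to each bound. Here
$$C'=\frac{1.3(L+2)}{\eta(1-\delta)}\quad\text{(SP, CoSaMP)},\qquad C'=\frac{1.3}{\eta-\delta}\quad\text{(IHT)}.$$

*Proof:* The derivations of (3.4) and (3.8) hold for every $y$. We now have
$$w=D^*P^\perp e+D^*P^\perp D(x-x_T).$$
The second term has $\|\cdot\|_{(K)}$-norm at most $\sqrt{1+\delta_K}\,\chi\le1.3\chi$. It therefore increases each of $R$ and $\omega$ by at most $1.3\chi$. Since $x^o-\bar x=D_T^\dagger e$, the estimates of $\Psi_b(x^o)$ in Proposition II.4 hold with $\bar x$ in place of $x$. $\Box$

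## VI. Conclusion

The three algorithms have the same worst-case MSE as $\delta\to0$, twice the minimax value attained in [14]. They differ on strong signals. To converge to the oracle on every RIP dictionary, IHT needs entries of order $\sigma\sqrt{\log N}$. SP can need entries larger by a factor of order $\delta\sqrt K$, and for CoSaMP no size suffices.

The constant $b(\delta)$ is optimal at each $\delta$ for the deterministic condition (3.9). For white Gaussian noise, our upper and lower thresholds meet only as $\delta\to0$, and we leave open the exact threshold at fixed $\delta$. We do not claim that the RIP ranges for SP and CoSaMP are optimal.

## Appendix A. Proof of Proposition II.4

Let $\xi=x^o-x$ and $G=D_T^*D_T$. Each eigenvalue $\mu$ of $G$ satisfies $\mu(2-\mu)\ge1-\delta_K^2$, so $G^{-1}\preceq(2I-G)/(1-\delta_K^2)$. Since $G$ has unit diagonal,
$$\operatorname{Var}\xi_i\le\frac{\sigma^2}{1-\delta_K^2}\le(1.3\sigma)^2.$$
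Also, $\operatorname{Var}w_j\le\sigma^2$. Let $\varphi$ be the density of a standard normal variable $Z$.

*Part 1.* Apply the bound $P(|Z|>u)\le2\varphi(u)/u$ and a union bound to the $N$ variables $w_j$ ($j\notin T$) and $\sqrt{1-\delta_K^2}\,\xi_i$ ($i\in T$). With probability at least $P_a$, all of them have magnitude at most $\lambda_a$. On this event $R=0$ and $W_b(x^o)\subseteq W_{b+1.3}(x)$.

*Part 2.* Since $Ne^{-t^2/2}=K$,
$$ER^2\le2N\sigma^2\int_0^\infty u^2\varphi(t+u)\,du\le\frac{4N\sigma^2\varphi(t)}{t^3}\le\frac{2K\sigma^2}{t^3}.$$
Let $W=W_s(x)$. The map $z\mapsto(\lambda^2+\min\{z^2,\lambda^2\})^{1/2}$ is 1-Lipschitz, so
$$\sqrt{\Psi_b(x^o)}\le\sqrt{\Psi_s(x)}+\|\xi_W\|+\lambda\sqrt{2\,|W_b(x^o)\setminus W|}.$$
The middle term satisfies
$$E\|\xi_W\|^2\le(1.3\sigma)^2|W|\le(1.3/t)^2\,\Psi_s(x).\tag{A.1}$$
An index in $T\setminus W$ belongs to $W_b(x^o)$ only if $|\xi_i|>(s-b)\lambda$. This has probability at most $e^{-(s-b)^2t^2/4}$. Minkowski's inequality completes the proof. $\Box$

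## Appendix B. Proof of Inequalities (3.2) and (3.3)

We treat SP and CoSaMP together, dividing the iteration into steps as in [2], [3], [9], [10]. Write $S=T^\ell$, $U=T\cup\tilde T$ and $A=T\setminus\tilde T$. In both cases $\delta_{|U|}\le\delta$.

*Identification.* Let $f=(Bh^{\ell-1})_{U\setminus T^{\ell-1}}$. By (2.2) for SP, and by Proposition II.1 for CoSaMP,
$$\|f\|\le\delta\Delta_{\ell-1}+\theta\omega.\tag{B.1}$$
The residual correlations are $g=w-h^{\ell-1}+Bh^{\ell-1}$. Hence $g=x^o+w+f$ on $U\setminus T^{\ell-1}$.

We choose an injection $i\mapsto i'$ from $A$ into $T_\Delta\setminus T$.

- For SP this is possible because $|T_\Delta\setminus T|=|T\setminus T_\Delta|\ge|A|$. If $i'\in T^{\ell-1}$, then $g_{i'}=0$.
- For CoSaMP, $|T_\Delta\cap(T\cup T^{\ell-1})|\le2K-|A|$. So we can also require $i'\notin T^{\ell-1}$.

In both cases $|g_i|\le|g_{i'}|\le|w_{i'}|+|f_{i'}|$. Consequently
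$$|x_i^o|\le|w_{i'}|+|f_i|+|f_{i'}|\quad(i\in A),\qquad\|x_A^o\|\le\omega+\sqrt2\|f\|.\tag{B.2}$$

*Least squares.* Since $|\tilde T|\le3K$, we have $\|w_{\tilde T}\|\le\sqrt3\omega$. Proposition II.2 gives a vector $u$, supported on $\tilde T$, with
$$x_p=(x^o+w)_{\tilde T}+u,\qquad\|u\|\le\kappa\|x_A^o\|+\sqrt3\theta\omega.\tag{B.3}$$

*Pruning.* Fix a bijection $\pi:T\setminus S\to S\setminus T$. For $i\in(T\cap\tilde T)\setminus S$ we have $|(x_p)_i|\le|(x_p)_{\pi(i)}|$, and hence
$$|x_i^o|\le|w_{\pi(i)}|+|u_i|+|u_{\pi(i)}|.\tag{B.4}$$
For SP, this gives $\Delta_\ell^2\le\|x_A^o\|^2+(\omega+\sqrt2\|u\|)^2$. For CoSaMP, $\Delta_\ell^2=\|x_A^o\|^2+\|\hat x^\ell-x^o_{\tilde T}\|^2$, and (2.6) bounds the last norm by $(\omega+\|u\|)/\gamma$. In both cases,
$$\Delta_\ell^2\le\|x_A^o\|^2+c^2(\omega+\|u\|)^2.$$
By (B.3) and the triangle inequality in $\mathbb R^2$,
$$\Delta_\ell\le\sqrt{1+c^2\kappa^2}\,\|x_A^o\|+c(1+\sqrt3\theta)\omega.$$
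Inserting (B.2) and (B.1) proves (3.2).

*The signal-dependent bound.* Define $q_i=|u_i|+r_i$ on $\tilde T$, $q_i=r_{i'}+|f_i|+|f_{i'}|$ on $A$, and $q_i=0$ elsewhere. By (B.2)–(B.4), the conditions (2.4) hold with $z=x^o$, both for $v=(x_p)_S$ and for $v=(x^o+w)_S$. Furthermore,
$$\|q_{S\cup T}\|\le\|u\|+\sqrt2\|f\|+2R\le\sqrt2(1+\kappa)\|f\|+(\kappa+\sqrt3\theta)\omega+2R.$$
Proposition II.3 and (B.1) now bound $\|v-x^o\|$ by the right side of (3.3). For CoSaMP, the first choice of $v$ is $\hat x^\ell$. For SP, we use the second choice together with (2.3). $\Box$

## Appendix C. Proof of Inequality (4.1)

We use two standard Gaussian facts [16].

- *Poincaré inequality.* A $\Lambda$-Lipschitz function of $e$ has variance at most $\Lambda^2\sigma^2$.
- *Sudakov–Fernique inequality.* If centered Gaussian vectors satisfy $E(X_i-X_j)^2\ge E(Y_i-Y_j)^2$ for all $i,j$, then $E\max_iX_i\ge E\max_iY_i$.

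**Lemma C.1.** Under the assumptions of Theorem IV.1, let $\Omega$ be the event that at least $2K$ indices $j\notin T$ have $w_j\ge s'\lambda$. Then $P(\Omega)=1-o(1)$.

*Proof:* Put $\epsilon=(\sqrt{1-\delta}-s')/2$ and $J=\lceil2/\epsilon\rceil$. Outside $T$, choose $J$ disjoint groups, each consisting of $K$ disjoint blocks of size $n=\lfloor(N-K)/(JK)\rfloor$.

Fix a group, and let $F$ be the sum of its $K$ block maxima of $w$. Thus $F$ is the maximum of $\sum_{j\in A}w_j$ over the sets $A$ having one index in each block. If $z$ is the difference of the indicators of two such sets, then
$$E\langle z,w\rangle^2=\sigma^2\min_{\operatorname{supp}(z')\subseteq T}\|D(z+z')\|^2\ge(1-\delta)\sigma^2\|z\|^2.$$
We compare $w$ with independent $\mathcal N(0,(1-\delta)\sigma^2)$ variables. The expected maximum of $n$ standard normals is $(1-o(1))t$, so
$$EF\ge(s'+2\epsilon-o(1))K\lambda.$$
Also, $F$ is $\sqrt{2K}$-Lipschitz in $e$, so its standard deviation is $o(K\lambda)$.

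Suppose that $Q$ of the block maxima reach $s'\lambda$. Then $F\le Ks'\lambda+Q\lambda+\sqrt KR$, and $E\sqrt KR=o(K\lambda)$ by Proposition II.4. Chebyshev's and Markov's inequalities give $Q\ge\epsilon K$ with probability $1-o(1)$. Summing over the $J$ groups proves the lemma. $\Box$

We now prove (4.1). Write $x_p=x^o+w+u$ with $u=Bh^{\ell-1}$, and put $\nu=\delta\|h^{\ell-1}\|/\sqrt K$. Since $\|u\|_{(K)}\le\sqrt K\nu$, fewer than $K$ indices have $|u_j|>\nu$. On $\Omega$, at least $K$ entries of $x_p$ therefore have magnitude at least $s'\lambda-\nu$. The same is then true of all the entries in $T^\ell$.

Let $W=W_s(x)$, $\xi=x^o-x$ and $d_i=|u_i|+\nu+|\xi_i|$. Fix a bijection $\pi:T\setminus T^\ell\to T^\ell\setminus T$. On $\Omega$ there are two cases for $i\in W$.

- If $i\in T^\ell$, then $d_i\ge(s'-s)\lambda$. Hence $s'\sqrt{\lambda^2+x_i^2}\le\sqrt2\,d_i/(s'-s)$.
- If $i\notin T^\ell$, then $|x_i|\le|h_i^\ell|+|\xi_i|$ and $s'\lambda\le|h^\ell_{\pi(i)}|+\nu$. Hence $s'\sqrt{\lambda^2+x_i^2}\le\|h^\ell_{\{i,\pi(i)\}}\|+d_i$.

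Taking Euclidean norms over $W$, we obtain on $\Omega$
$$s'\sqrt{\Psi_s(x)}\le\|h^\ell\|+\frac{\sqrt2}{s'-s}\big(2\delta\|h^{\ell-1}\|+\|\xi_W\|\big).$$
Take root mean squares and let $\ell\to\infty$. Lemma C.1, inequality (A.1) and $2\sqrt2<3$ give (4.1). $\Box$

## Appendix D. Proof of Inequality (4.4)

*The dictionary.* Let $m=N$, $T=\{1,\dots,K\}$, $\lambda=\lambda_*$, $\alpha=\delta/(4\sqrt K)$ and $\nu=\sqrt{1-2\alpha^2}$. The columns are
$$d_i=\mathbf 1_i\quad(i\le K),\qquad d_j=\alpha(\mathbf 1_1+\mathbf 1_2)+\nu\mathbf 1_j\quad(j>K).$$
On any $4K$ indices, the part of $B$ linking $T$ with its complement has norm at most $\alpha\sqrt{8K}$. The remaining part has norm at most $8K\alpha^2$. Thus $\delta_{4K}\le\delta/\sqrt2+\delta^2/2\le\delta$.

Put $Z=\alpha K\lambda=\delta\sqrt K\lambda/4$, and fix $H\ge2K\lambda$. The assumptions give
$$\alpha\le\tfrac1{128},\qquad2\lambda\le Z\le\tfrac H{256},\qquad\alpha Z=\tfrac{\delta^2}{16}\lambda,\qquad\alpha H\ge2Z.$$

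*The noise.* Let $\epsilon=\delta^2/100$. Let $I_p$ index the $p$ largest signed values among $e_j$, $j>K$. Since $\log K=o(\log N)$, with probability tending to one,
$$\|e\|_\infty\le(1+\epsilon)\lambda,\qquad e_j\ge(1-\epsilon)\lambda\quad(j\in I_{2K}).\tag{D.1}$$
The first claim follows from a union bound. For the second, the number of indices $j>K$ with $e_j\ge(1-\epsilon)\lambda$ is binomial, with mean $N^{2\epsilon-\epsilon^2-o(1)}\gg K$.

We work on the event (D.1) and record two facts.

**(F1)** If $\varsigma>\epsilon\lambda$ and $p\le2K$, the $p$ largest values of $|\varsigma+\nu e_j|$ over $j>K$ are indexed by $I_p$. Indeed, the values on $I_p$ are at least $\varsigma+\nu(1-\epsilon)\lambda$. Any negative $\varsigma+\nu e_j$ has magnitude at most $\nu(1+\epsilon)\lambda-\varsigma$, which is smaller.

**(F2)** Put $\zeta_p=(\alpha/\nu)\sum_{j\in I_p}e_j$. The least-squares coefficients on $T\cup I_p$ are $e_j/\nu$ for $j\in I_p$, $y_i-\zeta_p$ for $i=1,2$, and $y_i$ for $3\le i\le K$. For $p\le2K$ we have $0.99\,pZ/K\le\zeta_p\le1.01\,pZ/K$.

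*CoSaMP.* Let $x_i=H$ on $T$. We show by induction that every iteration has $\tilde T=T\cup I_p$ for some $p\in[K,2K]$.

In the first iteration the correlations on $T$ exceed $H/2$. The others equal $\alpha(y_1+y_2)+\nu e_j$ and have magnitude below $H/2$. By (F1), $\tilde T=T\cup I_K$.

Suppose that $\tilde T=T\cup I_p$ with $K\le p\le2K$. By (F2), pruning keeps $T$, and
$$\hat x^\ell-x^o=-\zeta_p(\mathbf 1_1+\mathbf 1_2).$$
The next correlations outside $T$ are $2\alpha\zeta_p+\nu e_j$, where $2\alpha\zeta_p>\epsilon\lambda$. Between $K$ and $2K$ of them are selected, so (F1) completes the induction. In every iteration $\|\hat x^\ell-x^o\|\ge0.99\sqrt2\,Z$, which implies (4.4).

*SP.* Let $x_1=E\zeta_K$ and $x_2=\dots=x_K=H$. The function $\zeta_K$ is 1-Lipschitz in $e$. By the Poincaré inequality, with probability tending to one, both $|x_1-\zeta_K|$ and $|y_1-\zeta_K|$ are at most $\lambda/100$. We assume this as well. Then $x_1,y_1\in[0.98Z,1.02Z]$, which also proves the stated lower bound on the entries of $x$.

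We show that $T^\ell=S:=\{2,\dots,K\}\cup I_1$ for all $\ell\ge1$. In the first iteration the indices $2,\dots,K$ have the largest correlations. Since $\alpha(y_1+y_2)\ge\alpha H\ge2Z>y_1$, fact (F1) shows that the remaining selected index is the one in $I_1$.

Suppose that $T^{\ell-1}=S$, and write $I_1=\{j_1\}$. The least-squares coefficient of $j_1$ is
$$z=\frac{\alpha y_1+\nu e_{j_1}}{\alpha^2+\nu^2}\in(0,1.1\lambda].$$
The residual correlation with atom 1 is therefore $g_1=y_1-\alpha z\in[0.97Z,1.02Z]$. The correlations vanish on $S$, and equal $\alpha g_1+\nu e_j$ at the other indices $j>K$. The latter have magnitude at most $1.1\lambda<g_1$, and $\alpha g_1>\epsilon\lambda$. By (F1),
$$T_\Delta=\{1\}\cup(I_K\setminus I_1),\qquad\tilde T=T\cup I_K.$$
By (F2), the new coefficient of atom 1 is $y_1-\zeta_K$, of magnitude at most $\lambda/100$. The coefficients of $2,\dots,K$ exceed $H/2$, and the largest remaining one is $e_{j_1}/\nu$. Pruning therefore returns $S$.

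Atom 1 is missed in every iteration, so $\|\hat x^\ell-x^o\|\ge y_1\ge0.98Z$. This implies (4.4). $\Box$
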